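# A SHORT PROOF OF LOCAL CONVERGENCE OF THE METHOD OF MULTIPLIERS FOR EQUALITY CONSTRAINTS UNDER STRONG NONCRITICALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov, Kurennoy and Solodov proved that the method of multipliers for equality-constrained variational problems converges locally near a strongly noncritical Lagrange multiplier. They assume a Lipschitzian operator and constraint Jacobian, localized steps, and no constraint qualification. We give a short proof of their superlinear and linear convergence theorems under the same assumptions on the problem. After one part of the constraint equation is rescaled, each subproblem becomes a small perturbation of a single nonsingular system that does not involve the penalty parameter. The only tools are Clarke's inverse function theorem and the contraction principle. The argument covers all sufficiently large penalty parameters, with one neighbourhood of starting points, and so answers two questions raised by those authors. For the superlinear rate, their condition on the subproblem tolerance must be read as holding uniformly near the reference solution. An example shows that the pointwise reading is insufficient.

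**Key words:** variational problem, method of multipliers, augmented Lagrangian, noncritical Lagrange multiplier, error bound, inverse function theorem, superlinear convergence.

**AMS subject classifications.** 65K05, 65K15, 90C30.

## 1 Introduction

This paper gives a simpler proof of the local convergence theorems of Izmailov, Kurennoy and Solodov [9] for the method of multipliers of Hestenes [6] and Powell [14].

Let $F:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^l$, let $D=\{x\mid h(x)=0\}$, and let $T_D(x)$ be the contingent cone to $D$ at $x$. The problem is to find $x$ such that

$$x\in D,\qquad \langle F(x),\xi\rangle\ge 0\quad\forall\,\xi\in T_D(x). \tag{1.1}$$

For $F=f'$ this is the first-order necessary condition for minimizing $f$ over $D$. With $u=(x,\lambda)$ and $G(u)=F(x)+h'(x)^{\rm T}\lambda$, the corresponding primal-dual system is

$$G(u)=0,\qquad h(x)=0. \tag{1.2}$$

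Denote its solution set by $\bar U$ and its residual by $\rho(u)=\|(G(u),h(x))\|$. Fix $\bar u=(\bar x,\bar\lambda)\in\bar U$, and put

$$\mathcal M(\bar x)=\{\lambda\mid G(\bar x,\lambda)=0\},\qquad S=\{\bar x\}\times\mathcal M(\bar x),\qquad d(u)=\operatorname{dist}(u,S).$$

The method stops at $u^k$ if $u^k\in\bar U$, in which case we regard the sequence as constant from then on. Otherwise it selects an inverse penalty parameter $\sigma_k>0$ and a tolerance $\tau_k\ge0$, and finds $u^{k+1}$ with

$$\Big\|G(x^{k+1},\lambda^k)+\frac1{\sigma_k}h'(x^{k+1})^{\rm T}h(x^{k+1})\Big\|\le\tau_k,\qquad \lambda^{k+1}=\lambda^k+\frac1{\sigma_k}h(x^{k+1}).$$

Equivalently,

$$\|G(u^{k+1})\|\le\tau_k,\qquad h(x^{k+1})=\sigma_k(\lambda^{k+1}-\lambda^k). \tag{1.3}$$

As in [9], remote solutions of (1.3) are excluded by the localization condition

$$\|u^{k+1}-u^k\|\le c\operatorname{dist}(u^k,\bar U), \tag{1.4}$$

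where $c$ is a constant. The tolerance is $\tau_k=\tau(u^k)$ for a function $\tau\ge0$ satisfying

$$\tau(u)=o(d(u))\quad\text{as }u\to\bar u. \tag{1.5}$$

The iterates generally converge to a point of $S$ other than $\bar u$. For superlinear rates, (1.5) therefore has to be understood in the locally uniform sense:

$$\tau(u)=o(d(u))\quad\text{as }d(u)\to0,\text{ for }u\text{ in a fixed neighbourhood of }\bar u. \tag{1.6}$$

For Lipschitzian $F$ and $h'$ we have $\rho=O(d)$ near $\bar u$, so (1.6) holds for the usual choices $\tau=\psi(\rho)$ with $\psi(t)=o(t)$ and $\psi(0)=0$.

The classical local theory for optimization [1] needs linearly independent constraint gradients and second-order sufficiency. Fernández and Solodov [3] removed the first requirement, and Izmailov and Kurennoy [7] treated problems with Lipschitzian derivatives. Later developments include [13], on variational problems in Banach spaces, and [5], on composite optimization under second-order sufficiency. Noncriticality is a weaker assumption. It was used for stabilized sequential quadratic programming in [11], and for the method of multipliers in [9].

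Assuming that $F$ and $h'$ are Lipschitz-continuous near $\bar x$ and that $\bar\lambda$ is strongly noncritical, [9] establishes two results.

- The main one, [9, Theorem 3.1], gives local superlinear convergence for $c>3$ and $\sigma_k=\rho(u^k)^\theta$ with $\theta\in(0,1]$.
- The second, [9, Theorem 3.2], gives local linear convergence for $F=f'$, $c>2$ and a small fixed $\sigma_k=\sigma$, from a neighbourhood that may depend on $\sigma$.

We know of no other proof of these results. Our references to [9] are to the preprint of August 2013.

The difficulty is to show that (1.3), (1.4) can be solved, because the subproblem may degenerate as $\sigma_k\to0$. In [9] this takes two separate arguments. One minimizes the subproblem residual over a ball and excludes boundary minimizers. The other estimates inverses of Schur complements. Between them they use three matrix lemmas, several compactness arguments and a calculus of partial generalized Jacobians. The error bound is taken from [8], and the convergence theorem is adapted from [4].

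Our proof divides the component of the second equation of (1.3) in $\ker h'(\bar x)^{\rm T}$ by $\sigma_k$. The principal part of the resulting system is a locally invertible mapping $\Psi$ that is independent of $\sigma_k$. Its inverse gives the error bound in a few lines, and solvability by one contraction estimate. Both theorems follow, with any $c>1$, any sufficiently small $\sigma_k$, and no need for $F$ to be a gradient. The superlinear rate is obtained under (1.6). All other assertions need only (1.5). Example 3.1 shows that the superlinear rate can fail under (1.5) alone.

Several ingredients have precedents. Under linear independence, the subproblem is classically treated as a perturbation of a regular system, uniformly in the penalty parameter [1, Chapter 2]. Splitting the multiplier along $\operatorname{im}h'(\bar x)$ and $\ker h'(\bar x)^{\rm T}$ appears in Wright's analysis [15]. Regularizing the Lagrange system along the second subspace only, as $\Psi$ does, is the idea behind the Newton-type methods of [10, 12]. The error bound is known [11, 8]. The passage from the error bound and solvability to convergence is Fischer's argument [4], which we write out for the case at hand. Our contribution is the rescaling argument for solvability in Proposition 3.1, and the use of one mapping for the entire analysis.

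Section 2 states the assumptions and the inverse function theorem. Section 3 contains the proof, and Section 4 discusses its scope. Norms are Euclidean or the induced operator norms, $B(u,\delta)$ is the closed ball with centre $u$ and radius $\delta$, and all convergence rates are Q-rates.

## 2 Preliminaries

### 2.1 Noncritical Lagrange multipliers

Let $\Psi$ be a mapping that is Lipschitz-continuous near $v$. Its Clarke generalized Jacobian $\partial\Psi(v)$ is the convex hull of all limits of $\Psi'(v^j)$, where $v^j\to v$ through points of differentiability. We write $\partial_xG(\bar u)$ for the generalized Jacobian of $G(\cdot,\bar\lambda)$ at $\bar x$, and set $A=h'(\bar x)$. Following [9], the multiplier $\bar\lambda$ is *strongly noncritical* if

$$J\xi\notin\operatorname{im}A^{\rm T}\qquad\forall\,J\in\partial_xG(\bar u),\quad\forall\,\xi\in\ker A\setminus\{0\}. \tag{2.1}$$

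When $F$ and $h'$ are continuously differentiable, this is ordinary noncriticality. Our standing hypothesis is that of [9, Theorem 3.1].

**(H)** *The point $\bar u$ solves (1.2), $h$ is differentiable near $\bar x$, the mappings $F$ and $h'$ are Lipschitz-continuous near $\bar x$, and (2.1) holds.*

### 2.2 Clarke's inverse function theorem

Apart from the contraction principle, we quote only the following result. For continuously differentiable $F$ and $h'$, the classical inverse function theorem can replace it.

**Theorem 2.1** ([2, Theorem 7.1.1]) *Let $\Psi:\mathbb R^\nu\to\mathbb R^\nu$ be Lipschitz-continuous near $0$, with $\Psi(0)=0$, and let every matrix in $\partial\Psi(0)$ be nonsingular. Then there are neighbourhoods $V$ and $W$ of $0$ and a Lipschitz-continuous mapping $\Psi^{-1}:W\to\mathbb R^\nu$ such that $\Psi^{-1}(\Psi(v))=v$ for $v\in V$ and $\Psi(\Psi^{-1}(w))=w$ for $w\in W$.*

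## 3 Main results

Assume (H) throughout. In the proofs we take $\bar u=0$. This is achieved by passing to the variables $x-\bar x$ and $\lambda-\bar\lambda$ and replacing $F$ by $G(\cdot,\bar\lambda)$, which affects neither (H) nor the method. Then

$$F(0)=0,\qquad h(0)=0,\qquad \mathcal M(0)=\ker A^{\rm T},\qquad \partial_xG(0)=\partial F(0).$$

Let $P$ be the orthogonal projector onto $\ker A^{\rm T}$. Then $Q=I-P$ projects onto $\operatorname{im}A$, and

$$A^{\rm T}P=0,\qquad PA=0,\qquad d(u)=\|(x,Q\lambda)\|.$$

Define

$$\Psi(x,\lambda)=\big(F(x)+A^{\rm T}\lambda,\ Ax+P\lambda\big).$$

**Lemma 3.1** *Every matrix in $\partial\Psi(0)$ is nonsingular.*

**Proof.** Since $\Psi$ is the sum of $(F(x),0)$ and a linear mapping, the elements of $\partial\Psi(0)$ are

$$\begin{pmatrix}J&A^{\rm T}\\ A&P\end{pmatrix},\qquad J\in\partial F(0).$$

Suppose that $J\xi+A^{\rm T}\eta=0$ and $A\xi+P\eta=0$. The vectors $A\xi$ and $P\eta$ are orthogonal, so both vanish. Now (2.1) gives $\xi=0$. Hence $A^{\rm T}\eta=0$, and $\eta=P\eta=0$. ∎

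Thus Theorem 2.1 applies, and $\Psi^{-1}(0)=0$. Let $\ell\ge1$ be a Lipschitz constant of $\Psi^{-1}$, and let $L>0$ be one of $h'$ near $0$. Fix $\delta>0$ so small that $B(0,\delta)\subset V\cap W$, $\Psi(B(0,\delta))\subset W$, the Lipschitz properties of $F$ and $h'$ hold on $B(0,\delta)$, and

$$16\,\ell^2L\delta\le1. \tag{3.1}$$

In particular,

$$\|v\|\le\ell\|\Psi(v)\|\qquad\forall\,v\in B(0,\delta). \tag{3.2}$$

Put $r(x)=h(x)-Ax$, so that $r'(x)=h'(x)-A$. For $\|x\|\le\delta$ we have

$$\|r'(x)\|\le L\|x\|,\qquad \|r(x)\|\le L\|x\|^2. \tag{3.3}$$

**Lemma 3.2** *For $u\in B(0,\delta)$ we have $d(u)\le2\ell\rho(u)$. For $u\in B(0,\delta/2)$ we have $\operatorname{dist}(u,\bar U)=d(u)$.*

**Proof.** By the definitions,

$$\Psi(x,Q\lambda)=(G(u),h(x))-\big(r'(x)^{\rm T}\lambda,\ r(x)\big).$$

By (3.3), the last vector has norm at most $L\|x\|\|u\|\le L\delta\,d(u)$. Hence (3.2) and (3.1) give

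$$d(u)\le\ell\|\Psi(x,Q\lambda)\|\le\ell\rho(u)+\ell L\delta\,d(u)\le\ell\rho(u)+\tfrac12d(u).$$

This proves the first assertion and shows that $\bar U\cap B(0,\delta)\subset S\subset\bar U$. If $\|u\|\le\delta/2$, every point outside $B(0,\delta)$ is farther from $u$ than $0\in S$ is. The second assertion follows. ∎

The next statement is the main step.

**Proposition 3.1** *For every $\sigma\in(0,1/(4\ell)]$ and every $\tilde u=(\tilde x,\tilde\lambda)\in B(0,\delta)$, the system*

$$G(u)=0,\qquad h(x)=\sigma(\lambda-\tilde\lambda) \tag{3.4}$$

*has a solution $u$ with $\|u-\tilde u\|\le(1+2\ell\sigma)\,d(\tilde u)$.*

**Proof.** We look for $u=(0,P\tilde\lambda)+v$ with $v=(x,\eta)\in B(0,s)$, where

$$s=2\ell\sigma\,d(\tilde u)\le\delta/2.$$

Any such $u$ satisfies the required estimate, because $(0,P\tilde\lambda)$ is the projection of $\tilde u$ onto $S$.

Write out the first equation of (3.4), and project the second by $Q$ and by $P$, dividing the last projection by $\sigma$. This gives the equivalent system

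$$F(x)+A^{\rm T}\eta=-r'(x)^{\rm T}(P\tilde\lambda+\eta),\qquad Ax=\sigma Q(\eta-\tilde\lambda)-Qr(x),\qquad P\eta=\sigma^{-1}Pr(x).$$

The last two equations lie in orthogonal subspaces, so they are equivalent to their sum. Thus (3.4) is the equation $\Psi(v)=N(v)$, where

$$N(v)=\Big(-r'(x)^{\rm T}(P\tilde\lambda+\eta),\ \ \sigma Q(\eta-\tilde\lambda)+(\sigma^{-1}P-Q)\,r(x)\Big).$$

On $B(0,s)$, the factor $r'(x)$ is $L$-Lipschitz and bounded by $Ls$, while $P\tilde\lambda+\eta$ is $1$-Lipschitz and bounded by $\delta+s$. The first component of $N$ therefore has Lipschitz constant at most $L(\delta+2s)\le2L\delta$. Also, $r$ is $Ls$-Lipschitz there, and $\|\sigma^{-1}P-Q\|\le1/\sigma$. The second component therefore has Lipschitz constant at most $\sigma+Ls/\sigma\le\sigma+2\ell L\delta$. By (3.1), $N$ is Lipschitz-continuous on $B(0,s)$ with constant

$$2L\delta+\sigma+2\ell L\delta\le\frac1{8\ell}+\frac1{4\ell}+\frac1{8\ell}=\frac1{2\ell}.$$

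Moreover, $\|N(0)\|=\sigma\|Q\tilde\lambda\|\le s/(2\ell)$, so $\|N(v)\|\le s/\ell\le\delta$ on $B(0,s)$. Consequently $\Psi^{-1}\circ N$ is defined on $B(0,s)$, maps this ball into itself, and is a contraction with constant $1/2$. Its fixed point satisfies $\Psi(v)=N(v)$. ∎

**Theorem 3.1** *Assume (H), let $\tau$ satisfy (1.5), and let $c>1$. There is $\bar\sigma>0$ such that for every $\varepsilon>0$ there is $\varepsilon_0>0$ with the following property. Let $u^0\in B(\bar u,\varepsilon_0)$, let $\tau_k=\tau(u^k)$, and let $\sigma_k\in(0,\bar\sigma]$ be chosen in any way, possibly depending on the iterates.*

*(a) At each iteration some $u^{k+1}$ satisfies (1.3), (1.4), even with $G(u^{k+1})=0$. Every $u^{k+1}$ satisfying (1.3), (1.4) belongs to $B(\bar u,\varepsilon)$.*

*(b) Every sequence so generated converges to some $u^*=(\bar x,\lambda^*)\in S\cap B(\bar u,\varepsilon)$, and for all $k$*

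$$d(u^{k+1})\le\tfrac12d(u^k),\qquad\|u^{k+1}-u^*\|\le\tfrac12\|u^k-u^*\|.$$

*(c) If $\sigma_k\to0$, both rates in (b) are superlinear exactly when $\|G(u^{k+1})\|=o(d(u^k))$. This condition holds for every sequence if $\tau$ satisfies (1.6).*

**Proof.** Set

$$\bar\sigma=\min\Big\{\frac{c-1}{2\ell},\ \frac1{16\ell c^2}\Big\}.$$

Decreasing $\varepsilon$ only strengthens the assertions. We may thus assume that $\varepsilon\le\delta/2$ and that $\tau(u)\le d(u)/(16\ell c)$ on $B(0,\varepsilon)$. If (1.6) holds, we also take this ball inside the neighbourhood specified there. Put $\varepsilon_0=\varepsilon/(1+2c)$ and $d_k=d(u^k)$.

Suppose that $u^0,\dots,u^k\in B(0,\varepsilon)$ have been generated, with $d_{j+1}\le d_j/2$ for $j<k$. By Lemma 3.2, condition (1.4) at these points reads $\|u^{j+1}-u^j\|\le c\,d_j$. Since $\sigma_k\le1/(4\ell)$ and $1+2\ell\sigma_k\le c$, Proposition 3.1 supplies a point satisfying (1.3), (1.4) at which $G$ vanishes.

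For any $u^{k+1}$ satisfying (1.3), (1.4),

$$\|u^{k+1}\|\le\|u^0\|+c\sum_{j=0}^kd_j\le\|u^0\|+2c\,d_0\le(1+2c)\|u^0\|\le\varepsilon.$$

Lemma 3.2 therefore applies at $u^{k+1}$. Together with (1.3) and (1.4), it gives

$$d_{k+1}\le2\ell\big(\|G(u^{k+1})\|+c\,\sigma_kd_k\big)\le\frac{d_k}{8c}+\frac{d_k}{8c}=\frac{d_k}{4c}. \tag{3.5}$$

This completes the induction and proves (a).

The step lengths are summable, so $\{u^k\}$ converges to some $u^*\in B(0,\varepsilon)$. Since $d_k\to0$, we have $u^*\in S$, and

$$d_k\le\|u^k-u^*\|\le c\sum_{j\ge k}d_j\le2c\,d_k. \tag{3.6}$$

Relations (3.5) and (3.6) give (b).

By (3.6), either rate is superlinear if and only if $d_{k+1}=o(d_k)$. If $\sigma_k\to0$ and $\|G(u^{k+1})\|=o(d_k)$, this follows from the first inequality in (3.5). Conversely, $G$ is Lipschitz-continuous on $B(0,\delta)$ and vanishes on $S$, so $\|G(u^{k+1})\|=O(d_{k+1})$. Finally, (1.6) yields $\|G(u^{k+1})\|\le\tau(u^k)=o(d_k)$. This proves (c). ∎

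### 3.1 Superlinear convergence

For $c>3$ and $\theta\le1$, the following is [9, Theorem 3.1], with the meaning of the tolerance condition made explicit.

**Corollary 3.1** *Assume (H), let $\tau$ satisfy (1.5), and let $c>1$ and $\theta>0$. For every $u^0$ sufficiently close to $\bar u$, the method with $\sigma_k=\rho(u^k)^\theta$ and $\tau_k=\tau(u^k)$ can generate a sequence satisfying (1.4) for all $k$. Every such sequence converges to $(\bar x,\lambda^*)$ for some $\lambda^*\in\mathcal M(\bar x)$. Given $\varepsilon>0$, we have $\|\lambda^*-\bar\lambda\|<\varepsilon$ once $u^0$ is sufficiently close to $\bar u$.*

*If $\tau$ satisfies (1.6), then $u^k\to(\bar x,\lambda^*)$ and $d(u^k)\to0$ superlinearly. Under (1.5) alone, the rates are at least linear, and they are superlinear exactly when $\|G(u^{k+1})\|=o(d(u^k))$.*

**Proof.** Apply Theorem 3.1 with a radius smaller than $\varepsilon$, and so small that $\rho^\theta\le\bar\sigma$ on the corresponding ball around $\bar u$. By (a) and induction, $\sigma_k\in(0,\bar\sigma]$ as long as the method has not stopped. By (b), $\rho(u^k)\to\rho(u^*)=0$. Hence $\sigma_k\to0$, and (c) applies. ∎

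The distinction between (1.5) and (1.6) comes from the statement itself, so no proof can remove it.

**Example 3.1** Let $n=l=1$, $F(x)=x$, $h\equiv0$ and $\bar u=(0,0)$. Then (H) holds, $\mathcal M(0)=\mathbb R$, and $d(u)=|x|$. The function $\tau(x,\lambda)=|\lambda||x|$ satisfies (1.5). For any $x^0\ne0$ and $a\in(0,1)$, the sequence $u^k=(a^kx^0,a)$ satisfies (1.3), (1.4) with $\tau_k=\tau(u^k)$, any $\sigma_k>0$ and any $c\ge1$. It can start arbitrarily close to $\bar u$, but it converges only linearly.

### 3.2 Fixed penalty parameters

Taking $\sigma_k$ constant in Theorem 3.1 gives the next result. It contains [9, Theorem 3.2] as the case $F=f'$, $c>2$.

**Corollary 3.2** *Assume (H), let $\tau$ satisfy (1.5), and let $c>1$. There are $\bar\sigma>0$ and a neighbourhood of $\bar u$ with the following property. For every $\sigma\in(0,\bar\sigma]$ and every $u^0$ in that neighbourhood, the method with $\sigma_k=\sigma$ and $\tau_k=\tau(u^k)$ can generate a sequence satisfying (1.4) for all $k$. Every such sequence converges linearly to $(\bar x,\lambda^*)$ for some $\lambda^*\in\mathcal M(\bar x)$, and $d(u^k)\to0$ linearly. Moreover, $\lambda^*\to\bar\lambda$ as $u^0\to\bar u$, uniformly in $\sigma$.*

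## 4 Concluding remarks

Two questions about the method are left open in [9, Section 5]. The first is whether superlinear convergence persists when $\sigma_k$ tends to zero in an arbitrary manner. By Theorem 3.1 it does, under (H) and (1.6), as long as $\sigma_k\le\bar\sigma$. The second is whether the neighbourhood of starting points must depend on a fixed $\sigma$. By Corollary 3.2 it need not.

The restriction on $\sigma_k$ disappears because of where the subproblem is solved. The proof of [9, Theorem 3.1] works on a ball around the current iterate, with radius of order $d(u^k)$. It needs nonsingular subproblem Jacobians on that whole ball, and secures this by keeping $\sigma_k$ at least of the order of $d(u^k)$. Proposition 3.1 works on a ball around the projection of the iterate onto $S$, with radius of order $\sigma_kd(u^k)$. On that ball the term $\sigma_k^{-1}Pr(x)$ has Lipschitz constant $O(d(u^k))$, however small $\sigma_k$ is.

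As in [9], the iterates are approximate stationary points of the subproblems, and under (H) they need not be minimizers in the optimization case. We have treated equality constraints only. With inequalities, [9, Example 4.1] shows that noncriticality alone does not guarantee local solvability of the subproblems.

## References

[1] D.P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods.* Academic Press, New York, 1982.

[2] F.H. Clarke. *Optimization and Nonsmooth Analysis.* John Wiley & Sons, New York, 1983.

[3] D. Fernández and M.V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.* 22 (2012), 384–407.

[4] A. Fischer. Local behavior of an iterative framework for generalized equations with nonisolated solutions. *Math. Program.* 94 (2002), 91–124.

[5] N.T.V. Hang and E. Sarabi. Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627, 2023.

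[6] M.R. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.* 4 (1969), 303–320.

[7] A.F. Izmailov and A.S. Kurennoy. Abstract Newtonian frameworks and their applications. Preprint, 2012. Optimization Online, no. 3760.

[8] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems. *Math. Program.* DOI 10.1007/s10107-012-0586-z.

[9] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the sole noncriticality assumption. Preprint, August 18, 2013. Optimization Online, no. 3999. A journal version appeared in *Comput. Optim. Appl.* 60 (2015), 111–140.

[10] A.F. Izmailov and M.V. Solodov. Newton-type methods for optimization problems without constraint qualifications. *SIAM J. Optim.* 15 (2004), 210–228.

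[11] A.F. Izmailov and M.V. Solodov. Stabilized SQP revisited. *Math. Program.* 133 (2012), 93–120.

[12] A.F. Izmailov and E.I. Uskov. Subspace-stabilized sequential quadratic programming. *Comput. Optim. Appl.* 67 (2017), 129–154.

[13] C. Kanzow and D. Steck. On error bounds and multiplier methods for variational problems in Banach spaces. arXiv:1807.04034, 2018.

[14] M.J.D. Powell. A method for nonlinear constraints in minimization problems. In *Optimization*, R. Fletcher, ed., Academic Press, New York, 1969, 283–298.

[15] S.J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Comput. Optim. Appl.* 11 (1998), 253–275.
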